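\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newenvironment{AMS}{\small\bf 2020 AMS subject classification: }{}

\title{Singular unsymmetric Kansa matrices: quasi-uniform counterexamples for MultiQuadrics and Inverse MultiQuadrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
MultiQuadric and Inverse MultiQuadric Kansa matrices for the Poisson--Dirichlet problem are known to be almost surely nonsingular at random interior points. We show that fine quasi-uniform spacing cannot replace randomness. On any bounded Lipschitz domain in $\mathbb{R}^d$, $d\geq 2$, for any fixed shape parameter and all small $h$, every $h$-separated collocation set containing a boundary point can be made singular by adding $O(h^{1-d})$ interior points, while the separation remains of order $h$. On discs, balls and other smooth domains of revolution we construct singular $h$-separated sets with fill distance at most $2h$, for all shape parameters between a fixed positive constant and a small multiple of $1/h$. Finally, random collocation with at least two interior points has infinite expected error for generic data, if the density is locally bounded away from zero and the domain has an interior ball at one boundary collocation point.
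\end{abstract}

\vskip0.5cm
\noindent
\begin{AMS}
{\rm 65D12, 65N35.}
\end{AMS}
\vskip1cm

\section{Introduction}

Kansa's method \cite{K90} discretizes a boundary value problem by collocating a linear combination of Radial Basis Functions (RBF) at its own centers. It is widely used, but the resulting square unsymmetric matrix need not be invertible. Hon and Schaback \cite{HS01} found singular instances numerically, and reported that such instances are rare and take some effort to construct. Sufficient conditions on the location of the centers have been sought since then, cf. \cite{F07}. The difficulty can be avoided by modifying the method, for example by separating trial and test points or by overtesting, cf. \cite{LOS06,S07}.

For the unmodified method, Cavoretto, Dell'Accio, De Rossi, Sommariva and Vianello \cite{CDDSV24} proved almost sure nonsingularity with MultiQuadrics (MQ) and Inverse MultiQuadrics (IMQ). Their theorem concerns the Poisson--Dirichlet problem, with arbitrary boundary points and with interior points drawn independently from any density. Related results cover Thin-Plate Splines \cite{DASV24}, analytic RBF vanishing at infinity \cite{SV24}, and random fictitious centers \cite{MSV25}. Two improvements suggest themselves. The first is to replace randomness by the usual hypothesis of scattered data approximation, that the points are quasi-uniform and sufficiently dense. The second is to pass from almost sure solvability to a bound on the expected error. To our knowledge, the existing counterexamples exclude neither. Those in \cite{HS01} are individual numerical instances, while those of Larsson and Sundin \cite{LS20} concern Helmholtz problems and depend on the choice of the wavenumber.

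We prove here that both improvements fail, in every dimension $d\geq2$. Our main result, Theorem 1, holds on all bounded Lipschitz domains and for every fixed shape parameter. It says that, for small $h$, {\em every} $h$-separated collocation set with a boundary point is contained in a singular set whose separation is still of order $h$. The constant lost in the separation is not explicit. Theorem 2 gives a different construction on domains of revolution, with fill distance at most twice the minimal distance between points, which also allows the shape parameter to grow like a small multiple of $1/h$. Theorem 3 returns to the random setting of \cite{CDDSV24}. Under mild assumptions on the domain and the density, and for generic data, the error exceeds a large number $t$ with probability at least of order $1/t$.

\section{Singular extensions of separated MQ and IMQ collocation sets}

Throughout, $\Omega\subset\mathbb{R}^d$ is a bounded domain, $d\geq 2$, and
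\begin{equation}\label{phi}
\phi(x)=(1+\varepsilon^2|x|^2)^s\;,\qquad s=1/2\;\mbox{ (MQ)}\quad\mbox{or}\quad s=-1/2\;\mbox{ (IMQ)}\;,
\end{equation}
with shape parameter $\varepsilon>0$. The problem to be solved is $\Delta u=f$ in $\Omega$, $u=g$ on $\partial\Omega$. A {\em collocation set} $X$ consists of $N=n+m$ distinct points $P_1,\dots,P_n\in\Omega$ and $Q_1,\dots,Q_m\in\partial\Omega$. With $\phi_j=\phi(\cdot-P_j)$ and $\psi_j=\phi(\cdot-Q_j)$, Kansa's method looks for $u_N\in\mbox{span}\{\phi_j,\psi_j\}$ such that
$$
\Delta u_N(P_i)=f(P_i)\;,\;1\leq i\leq n\;,\qquad u_N(Q_i)=g(Q_i)\;,\;1\leq i\leq m\;.
$$
The matrix of this system is
\begin{equation}\label{K}
K=\left(\begin{array}{cc}\Delta\Phi&\Delta\Psi\\ \Phi&\Psi\end{array}\right)
=\left(\begin{array}{cc}(\Delta\phi_j(P_i))&(\Delta\psi_j(P_i))\\ (\phi_j(Q_i))&(\psi_j(Q_i))\end{array}\right)\;.
\end{equation}
We call $X$ {\em singular} if $\det K=0$, and {\em $h$-separated} if its points have mutual distances at least $h$. Its {\em fill distances} are $\sup_{x\in\overline\Omega}\mbox{dist}(x,X)$ and $\sup_{x\in\partial\Omega}\mbox{dist}(x,X\cap\partial\Omega)$.

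Writing $w=1+\varepsilon^2|x|^2$, in dimension $d$ we have
\begin{equation}\label{lap}
\Delta\phi=2s\varepsilon^2\left[(d+2s-2)\,w^{s-1}+2(1-s)\,w^{s-2}\right]\;,\qquad \Delta\phi(0)=2sd\varepsilon^2\;.
\end{equation}
We shall use three known facts.

\begin{itemize}
\item[(a)] The interpolation matrix $(\phi(x_i-x_j))$ at distinct points is nonsingular. For MQ, its quadratic form is nonpositive on vectors whose entries sum to zero \cite{M86}.

\item[(b)] By \cite[Thm.\,8.15]{W05}, for some $c,C>0$,
\begin{equation}\label{fourier}
2s\,\Delta\phi(x)=\int_{\mathbb{R}^d}e^{i\omega\cdot x}\rho(\omega)\,d\omega\;,\qquad \rho(\omega)\geq c\,|\omega|^2e^{-C|\omega|}\;.
\end{equation}
Here $\rho$ is a positive multiple of $|\omega|^{2-s-d/2}K_{s+d/2}(|\omega|/\varepsilon)$, with $K_\nu$ the modified Bessel function, so all its moments are finite. In particular, the block $\Delta\Phi$ is definite.

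\item[(c)] (Propagation of smallness \cite{V99}, in the form of \cite[Thm.\,4]{AEWZ14}.) Let $G$ be real analytic in the ball $B_{2R}\subset\mathbb{R}^d$, with $|\partial^\alpha G|\leq M|\alpha|!\,(bR)^{-|\alpha|}$ for all $\alpha$ and some $0<b\leq1$. If $E\subset B_R$ has measure $|E|>0$, then
$$
\sup_{B_R}|G|\leq C\,\Big(\sup_E|G|\Big)^\theta M^{1-\theta}\;,
$$
where $C,\theta>0$ depend only on $d$, $b$ and $|E|/|B_R|$.
\end{itemize}

\begin{theorem}
Let $\Omega\subset\mathbb{R}^d$, $d\geq2$, be a bounded Lipschitz domain, and let $\phi$ be the MQ or the IMQ with any fixed $\varepsilon>0$. There are $c,C,h_0>0$, depending only on $\Omega$ and $\varepsilon$, with the following property. For every $0<h\leq h_0$ and every $h$-separated collocation set $X$ with $m\geq1$ boundary points, there is a set $X^+\subset\Omega$ with
$$
\#X^+\leq Ch^{1-d}\;,\qquad \mbox{\rm dist}(X^+,\partial\Omega)\geq c\;,
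$$
such that $X\cup X^+$ is $ch$-separated and singular.
\end{theorem}

For example, take a maximal $h$-separated subset of $\partial\Omega$ and extend it to a maximal $h$-separated subset $X$ of $\overline\Omega$. Then $X\cup X^+$ is singular and $ch$-separated, and both its fill distances are at most $h$. No point of $X$ has been moved, and the new points are a fraction $O(h)$ of the total. One can equally start from the Cartesian grid in a square.

The idea of the proof is to place $k\approx1/h$ points on a segment of small fixed length, on a line through $Q_1$. Extrapolation along the line then nearly reproduces the column of $Q_1$, so the determinant should change sign when the line is moved across $Q_1$. This happens if the extrapolation error, which is $(C\eta)^k$ for a segment of length about $\eta$, is small compared with the least singular value of a certain limit matrix. We bound that singular value below by $e^{-Ck}$, {\em independently of $\eta$}, by inserting further points one at a time.

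We first need a lemma. Put $r=1/(20(1+\varepsilon))$ and
$$
U_j=\{x+iy\in\mathbb{C}^d:\;|x|<1+j\;,\;|y|<jr\}\;.
$$
A {\em functional} will mean a real linear combination $T$ of values and derivatives at finitely many points of the closed real unit ball; $\delta_x$ is evaluation at $x$. We set
$$
\|T\|=\sup\{|TF|:\;F\mbox{ holomorphic and }|F|\leq1\mbox{ in }U_1\}\;,\qquad \phi_T(x)=T(\phi(x-\cdot))\;.
$$
The complex extension of $1+\varepsilon^2|x-y|^2$ has real part at least $3/4$ on $U_8\times U_1$. Hence $\phi_T$ and $\Delta\phi_T$ are holomorphic in $U_8$, and bounded there by a constant times $\|T\|$.

\begin{lemma}
Given $A\geq1$ and $v>0$, there is $A'=A'(A,v,d,\varepsilon)$ such that the following holds for all $k\geq1$. Suppose that $\|T\|\leq e^{Ak}$, and that $|TF|\geq1$ for some function
\begin{equation}\label{band}
F(x)=\int_{|\omega|\leq Ak}e^{i\omega\cdot x}\,d\gamma(\omega)\;,
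\end{equation}
where the complex measure $\gamma$ has total variation at most $e^{Ak}$. Then
$$
2s\,T(\Delta\phi_T)\geq e^{-A'k}\;,
$$
and $\min\{|\phi_T|,|\Delta\phi_T|\}\geq e^{-A'k}$ in the real unit ball outside a set of measure at most $v$.
\end{lemma}

\noindent
{\bf Proof of Lemma 1.}
Here $C$ denotes constants depending only on $A,v,d,\varepsilon$. Let $\widehat T(\omega)$ be the value of $T$ on $x\mapsto e^{i\omega\cdot x}$. Since $TF=\int\widehat T\,d\gamma$, we have $|\widehat T(\omega_0)|\geq e^{-Ak}$ for some $|\omega_0|\leq Ak$. Moreover $|\nabla\widehat T(\omega)|\leq C\|T\|e^{r|\omega|}$. Thus $|\widehat T|\geq e^{-Ak}/2$ on a ball of radius $e^{-Ck}$ about $\omega_0$, and (\ref{fourier}) gives
\begin{equation}\label{energy}
2s\,T(\Delta\phi_T)=\int|\widehat T|^2\rho\,d\omega\geq e^{-Ck}\;.
\end{equation}

Let $G$ be $\phi_T$ or $\Delta\phi_T$, so that $|G|\leq e^{Ck}$ in $U_8$. Suppose that $|G|<e^{-A'k}$ on a subset of the unit ball of measure $v/2$. By Cauchy's estimates and (c) with $R=4$, we get $|G|\leq e^{(C-\theta A')k}$ in the real ball of radius 4. For $x+iy\in U_2$ with $y\neq0$, apply the two-constants theorem to $z\mapsto G(x+zy/|y|)$ in the half-disc $|z|<8r$, $\mbox{Im}\,z>0$. The diameter has harmonic measure larger than $1/2$ at $z=i|y|$, and therefore $|G|\leq e^{(C-\theta A'/2)k}$ in $U_2$. For either choice of $G$, Cauchy's estimates give a bound of the same form for $\Delta\phi_T$ in $U_1$, and hence for $|T(\Delta\phi_T)|$. If $A'$ is large enough, this contradicts (\ref{energy}).
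\hspace{0.2cm} $\square$

\vskip0.3cm
\noindent
{\bf Proof of Theorem 1.}
After a dilation, which only changes $\varepsilon$, and a translation, we may assume that $\mbox{diam}\,\Omega\leq1$ and $Q_1=0$. Let $k=\lceil1/h\rceil$, with $h$ small. By separation and the Lipschitz condition, $N=O(h^{-d})$ and $m=O(h^{1-d})$.

The construction involves a parameter $\eta$ and an auxiliary set $Y$. The constants $C,C_1,C_2,C_3$ below depend only on $\Omega$ and $\varepsilon$, and {\em not on $h$, $X$, $Y$ or $\eta$}. A number, matrix or functional is {\em moderate} if its norm is at most $e^{Ck}$. A {\em test function} is a function $F$ of the form (\ref{band}), with $\gamma$ of total variation at most $e^{Ak}$ and $A\leq C$. Notice that any fixed power of $k$ is moderate.

\vskip0.2cm
\noindent
{\em Step 1: the new points.}
By the uniform cone property there are $c_0,r_0>0$, depending only on $\Omega$, such that the unit vectors $e$ satisfying
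\begin{equation}\label{cone}
te\in\Omega\;,\qquad\mbox{dist}(te,\partial\Omega)\geq c_0t\qquad(0<t\leq r_0)
\end{equation}
occupy a fraction at least $c_0$ of the sphere. For a uniformly random orthonormal frame $e_1,\dots,e_d$, the probability that $|x\cdot e_2|<h^{d+2}$ for some $x\in X\setminus\{0\}$ is $O(Nh^{d+1})=O(h)$. We can therefore choose coordinates in which $e_1$ satisfies (\ref{cone}) and
\begin{equation}\label{off}
|x_2|\geq h^{d+2}\qquad\mbox{for all }x\in X\setminus\{0\}\;.
\end{equation}

Let $0<\eta\leq\min\{r_0,r/4\}$. Group the $2k$ points $(\eta/2+i\eta/(4k))e_1$, $1\leq i\leq2k$, into $k$ consecutive pairs. Since $X$ is $h$-separated, at least one point of each pair has distance at least $\eta/(8k)$ from $X$. Selecting one such point from each pair, we obtain
$$
t_1e_1,\dots,t_ke_1\;,\qquad \eta/2<t_1<\dots<t_k\leq\eta\;.
$$

Next, fix a closed ball $B\subset\Omega$, depending only on $\Omega$. A finite set $Y\subset B\setminus X$ is {\em admissible} if $X\cup Y$ is $h/4$-separated and $|y_2|\geq h$ for all $y\in Y$. Let $E(Y)$ be the set of $y\notin Y$ for which $Y\cup\{y\}$ is admissible. The open balls of radius $h/2$ about the points of $X$ are disjoint, so those of radius $h/4$ cover at most a fraction $2^{-d}+O(h)$ of $B$. Consequently, for admissible $Y$,
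\begin{equation}\label{room}
|E(Y)|\geq\left(3/4-Ch-Ch^d\,\#Y\right)|B|\;.
\end{equation}

\vskip0.2cm
\noindent
{\em Step 2: the limit matrix.}
For $1\leq j\leq k$ put $\tau_j=\sin t_j$ and $N_j(\tau)=\prod_{i<j}(\tau-\tau_i)$. Let $D_jF$ be the divided difference of $\tau\mapsto F(e_1\arcsin\tau)$ at $\tau_1,\dots,\tau_j$. The set $\Gamma=\{e_1\arcsin\tau:|\tau|\leq r/2\}$ lies in the complex ball of radius $\pi r/4$, hence at a fixed distance from $\partial U_1$. The contour integral formula for divided differences on $|\tau|=r/2$, with Newton's interpolation formula, gives for $F$ holomorphic near $\Gamma$
\begin{equation}\label{newton}
|D_jF|\leq\Big(\frac4r\Big)^k\max_\Gamma|F|\;,\qquad
\Big|F(0)-\sum_{j=1}^kN_j(0)D_jF\Big|\leq\Big(\frac{4\eta}{r}\Big)^k\max_\Gamma|F|\;.
\end{equation}

For an admissible $Y$, let $\{\mu_a\}$ consist of $D_1,\dots,D_k$ and of the $\delta_x$ with $x\in(X\cap\Omega)\cup Y$. Let $\nu_1F=\partial_2F(0)$, and $\nu_j=\delta_{Q_j}$ for $2\leq j\leq m$. Define
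$$
H(Y)=\left(\begin{array}{cc}H_{11}&H_{12}\\H_{21}&H_{22}\end{array}\right)
=\left(\begin{array}{cc}(\mu_a\Delta\phi_{\mu_b})&(\mu_a\Delta\phi_{\nu_j})\\(\phi_{\mu_b}(Q_i))&(\phi_{\nu_j}(Q_i))\end{array}\right)\;.
$$
By (\ref{newton}) and Cauchy's estimates, the functionals $\mu_a$, $\mu_a\Delta$, $\nu_j$ are moderate, and so is $H(Y)$.

We claim that the family $\{\mu_a\}\cup\{\nu_j\}$ has a biorthogonal family of test functions. The construction starts from band-limited interpolation, in the spirit of \cite{NW04}. Let $X'=(X\cup Y)\setminus\{0\}$, and let $\chi$ be the Fourier transform of a smooth even probability density supported in the unit ball. Then $\chi(0)=1$ and $\chi$ decays rapidly. As $X'$ is $h/4$-separated, for a large $\ell=\ell(d)$ the off-diagonal entries of the symmetric matrix $(\chi(\ell k(x-x')))_{x,x'\in X'}$ have absolute row sums at most $1/2$. Inverting this matrix yields test functions $u_x$, $x\in X'$, equal to 1 at $x$ and to 0 on the rest of $X'$. By (\ref{off}) and admissibility,
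$$
F_x(\xi)=\left(u_x(\xi)\,\frac{\sin\xi_2}{\sin x_2}\right)^3
$$
is again a test function. It equals 1 at $x$. It vanishes, with its first and second derivatives, on $X'\setminus\{x\}$ and on the hyperplane $\xi_2=0$. Thus $F_x$ is dual to $\delta_x$. The test functions $N_1(\sin\xi_1),\dots,N_k(\sin\xi_1),\sin\xi_2$ are biorthogonal to $D_1,\dots,D_k,\nu_1$. Replacing each such function $F$ by $F-\sum_{x\in X'}F(x)F_x$ proves the claim.

Lemma 1 now applies to $T=\sum c_a\mu_a$ whenever $\max|c_a|=1$. It follows that the symmetric matrix $2sH_{11}$ is positive definite, with moderate inverse. Hence the $m\times m$ Schur complement
$$
S(Y)=H_{22}-H_{21}H_{11}^{-1}H_{12}
$$
is moderate, uniformly over all admissible $Y$.

\vskip0.2cm
\noindent
{\em Step 3: the effect of one more point.}
For $y\in E(Y)$, block elimination gives
\begin{equation}\label{update}
S(Y\cup\{y\})=S(Y)-\frac{\mathbf{a}(y)\mathbf{b}(y)^t}{p(y)}\;.
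\end{equation}
Here $p(y)$ is the last pivot of the enlarged definite block $H_{11}$, so that $0<|p(y)|\leq|\Delta\phi(0)|$. The vectors have entries $a_i(y)=\phi_{T_i}(y)$ and $b_j(y)=\Delta\phi_{T_j'}(y)$, where
$$
T_i=\delta_{Q_i}-\sum_a(H_{21}H_{11}^{-1})_{ia}\,\mu_a\Delta\;,\qquad
T'_j=\nu_j-\sum_a(H_{11}^{-1}H_{12})_{aj}\,\mu_a
$$
are formed from $H(Y)$ and do not depend on $y$.

Let $\alpha,\beta\in\mathbb{R}^m$ have maximum norm 1. The functionals $T=\sum\alpha_iT_i$ and $T'=\sum\beta_jT_j'$ are moderate. The value of $T'$ on the test function dual to $\nu_j$ is $\beta_j$. By the vanishing properties of the $F_x$,
$$
TF_{Q_i}=\alpha_i\quad(i\geq2)\;,\qquad T\Big(1-\sum_{i\geq2}F_{Q_i}\Big)=\alpha_1\;.
$$
So Lemma 1, with $v=|B|/5$, applies to both $T$ and $T'$. Using homogeneity, we obtain $C_1$ with the following property. If $|E(Y)|\geq|B|/2$ and $\|\alpha\|_\infty,\|\beta\|_\infty\geq1$, then
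\begin{equation}\label{gain}
\frac{|\alpha^t\mathbf{a}(y)|\;|\beta^t\mathbf{b}(y)|}{|p(y)|}\geq e^{-C_1k}\qquad\mbox{for some }y\in E(Y)\;.
\end{equation}

\vskip0.2cm
\noindent
{\em Step 4: choice of $Y$.}
We use a weighted form of the maximal volume principle, cf. \cite{GT01}. Let $L=2e^{(C_1+1)k}$ and
$$
\Pi(Y)=\max_{\#I=\#J}L^{\#I}\,|\det S(Y)_{IJ}|\;,
$$
where $I,J\subset\{1,\dots,m\}$ and the empty minor equals 1. Since $S(Y)$ is moderate,
\begin{equation}\label{range}
1\leq\Pi(Y)\leq e^{C_2km}\qquad\mbox{for every admissible }Y\;.
\end{equation}

Suppose that $|E(Y)|\geq|B|/2$ and that the maximum is attained at $I,J$ with $q=\#I<m$. Write $S=S(Y)$. Border $S_{IJ}$ with one more row and column of $S$, placed last, to get a matrix $M$. By maximality, $\gamma=\det M/\det S_{IJ}$ satisfies $|\gamma|\leq1/L$. Let $\widetilde M$ be $M$ with $\gamma$ subtracted from its last diagonal entry. Then $\widetilde M$ has rank $q$, and
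$$
\mbox{adj}\,\widetilde M=(\det S_{IJ})\,\beta\alpha^t\;,
$$
where $\alpha$ and $\beta$ are its left and right null vectors with last entry 1. Extend them by zeros to $\mathbb{R}^m$ and choose $y$ as in (\ref{gain}). Let $S'=S(Y\cup\{y\})$, and let $M'$ be the submatrix of $S'$ corresponding to $M$. By (\ref{update}) and the formula for the determinant of a rank-one perturbation of $\widetilde M$,
$$
\det M'-\gamma\det S'_{IJ}=-(\det S_{IJ})\,\frac{(\alpha^t\mathbf{a}(y))(\beta^t\mathbf{b}(y))}{p(y)}\;.
$$
In modulus, the left side is at most $2L^{-q-1}\Pi(Y\cup\{y\})$ and the right side is at least $L^{-q}\Pi(Y)e^{-C_1k}$. Therefore
$$
\Pi(Y\cup\{y\})\geq e^k\,\Pi(Y)\;.
$$

Start from $Y=\emptyset$ and repeat this step as long as possible. By (\ref{range}) we always have $\#Y\leq C_2m=O(h^{1-d})$, so for small $h$ the condition $|E(Y)|\geq|B|/2$ remains true by (\ref{room}). The process must then stop at a set $Y$ for which the maximum is attained at the full determinant. In particular $\det S(Y)\neq0$, and by Cramer's rule the entries of $S(Y)^{-1}$ are bounded by $L$. We fix this $Y$. By block inversion, $H=H(Y)$ has a moderate inverse.

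\vskip0.2cm
\noindent
{\em Step 5: the change of sign.}
For $|\zeta|\leq\eta^{k/2}$, let $K(\zeta)$ be the Kansa matrix of $X\cup X^+_\zeta$, where
$$
X^+_\zeta=Y\cup\{t_je_1+\zeta e_2:\;1\leq j\leq k\}\;.
$$
For fixed $\eta$ and small $h$, the set $X\cup X^+_\zeta$ is $\eta h/20$-separated, and the shifted points lie in $\Omega$ at distance at least $c_0\eta/4$ from $\partial\Omega$.

Put $D_j^\zeta F=D_j(F(\cdot+\zeta e_2))$. In both the rows and the columns of $K(\zeta)$, pass from evaluation at the $k$ shifted points to the functionals $D_j^\zeta$. This multiplies the determinant by a positive number $\varkappa$ independent of $\zeta$. For $\zeta\neq0$, replace next the trial function $\psi_1=\phi_{\delta_0}$ by $\phi_{\nu_1^\zeta}$, where
$$
\nu_1^\zeta=\frac1\zeta\Big(\sum_{j=1}^kN_j(0)D_j^\zeta-\delta_0\Big)\;.
$$
This is a column operation, and the resulting matrix $H_\zeta$ satisfies
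\begin{equation}\label{sign}
\varkappa\det K(\zeta)=-\zeta\det H_\zeta\;.
\end{equation}
From (\ref{newton}), applied also to $F(\cdot+\zeta e_2)$, and from Cauchy's estimates, we get
$$
\|D_j^\zeta-D_j\|+\|(D_j^\zeta-D_j)\Delta\|\leq e^{Ck}|\zeta|\;,\qquad
\|\nu_1^\zeta-\nu_1\|\leq C|\zeta|+\frac{(4\eta/r)^k}{|\zeta|}\;.
$$
As $H^{-1}$ is moderate, it follows that
$$
\|H^{-1}(H_\zeta-H)\|_2\leq e^{C_3k}\eta^{k/2}\qquad\mbox{for }\zeta=\pm\eta^{k/2}\;.
$$

Since $C_3$ does not depend on $\eta$, we can fix $\eta<e^{-2C_3}$, and then $h_0$. The last norm is less than 1, so both determinants $\det H_{\pm\eta^{k/2}}$ have the sign of $\det H$. By (\ref{sign}), the continuous function $\det K(\zeta)$ has opposite signs at $\pm\eta^{k/2}$, and it vanishes at some $\zeta$ in between. The corresponding set $X^+=X^+_\zeta$ has at most $C_2m+k=O(h^{1-d})$ points and satisfies all the requirements.
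\hspace{0.2cm} $\square$

\section{Singular sets with small mesh ratio on domains of revolution}

The constant $c$ in Theorem 1 may be very small, and it depends on $\varepsilon$. With rotational symmetry we can give an absolute bound on the ratio between fill distance and separation. We say that $\Omega$ has an {\em interior ball} at $Q\in\partial\Omega$ if $Q$ lies on the boundary of an open ball contained in $\Omega$.

\begin{theorem}
Let $\Omega\subset\mathbb{R}^d$, $d\geq2$, be a bounded domain invariant under the rotations of the $(x_1,x_2)$-plane, with an interior ball at some boundary point where $x_1^2+x_2^2$ is maximal. For every $\varepsilon_0>0$ there is $c>0$ such that, for the MQ or the IMQ with any $\varepsilon\geq\varepsilon_0$ and for every $0<h\leq c/\varepsilon$, there is a singular $h$-separated collocation set whose fill distances are both at most $2h$.
\end{theorem}

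This covers discs, annuli, balls, cylinders and solid tori. It applies to refinement with fixed $\varepsilon$, and also to stationary refinement, in which $\varepsilon h$ is constant, provided that this constant is small enough.

We shall make six concentric rings of points singular, with a null function that oscillates on the scale $h$ throughout the domain. All the other points can then be placed at zeros of this function or of its Laplacian. Reduction by discrete rotations is familiar from fast Kansa solvers, cf. \cite{LKC15}. The two polynomial determinants that appear in the limit are analogous to those of the flat limit in \cite{LS20}.

\vskip0.3cm
\noindent
{\bf Proof of Theorem 2.}
After a dilation, a rotation and a translation along the axis, the boundary point in the statement is $(1,0,\dots,0)$. Write $x=(e^a\cos\theta,e^a\sin\theta,z)$ with $z\in\mathbb{R}^{d-2}$, absent if $d=2$. Let $l=\lfloor3/h\rfloor$. In the local coordinates $(t,\vartheta,Z)=l(a,\theta,z)$,
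\begin{equation}\label{local}
l^{-2}\Delta=e^{-2t/l}(\partial_t^2+\partial_\vartheta^2)+\Delta_Z\;.
\end{equation}
Let $y_0,\dots,y_5$ have local coordinates $(t_j,\vartheta_j,0)$, where
$$
t_j=-4j\quad(0\leq j\leq5)\;,\qquad \vartheta_j=\arctan(t_j^{-2})\quad(1\leq j\leq5)\;,
$$
and $\vartheta_0\in[0,\pi/4]$ is free. With $\mathcal{R}$ the rotation by $\pi/l$, define
$$
g_j(x)=\sum_{i=0}^{2l-1}(-1)^i\phi(x-\mathcal{R}^iy_j)\;,\qquad\mbox{so that}\quad g_j(\mathcal{R}x)=-g_j(x)\;.
$$
Let $M(\vartheta_0)$ be the $6\times6$ matrix with columns $(g_j(y_0),l^{-2}\Delta g_j(y_1),\dots,l^{-2}\Delta g_j(y_5))^t$. We claim that
\begin{equation}\label{claim}
\det M(0)\,\det M(\pi/4)<0\qquad\mbox{if $\varepsilon\geq\varepsilon_0$ and $l/\varepsilon$ is large enough.}
\end{equation}

\vskip0.2cm
\noindent
{\em Step 1: the claim implies the theorem.}
Choose $\vartheta_0$ with $\det M(\vartheta_0)=0$, and let $u$ be the combination of the $g_j$ given by a nonzero null vector. Since $u(\mathcal{R}x)=-u(x)$, the function $u$ vanishes on the ring $\{\mathcal{R}^iy_0\}\subset\partial\Omega$, and $\Delta u$ vanishes on the five rings $\{\mathcal{R}^iy_j\}$, $j\geq1$.

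As $h\to0$, the spacing along each ring is asymptotic to $\pi h/3$, and consecutive radii differ asymptotically by $4h/3$. The interior ball is tangent to the cylinder $x_1^2+x_2^2=1$. Hence, for small $h$, the six rings form an $h$-separated set, and the five inner ones lie in $\Omega$ at distance at least $h$ from $\partial\Omega$.

Enlarge the outer ring to a maximal $h$-separated subset of $\{x\in\partial\Omega:u(x)=0\}$. Then add points of $\{x\in\Omega:\Delta u(x)=0\}$ as long as the whole set remains $h$-separated. The coefficients of $u$, extended by zeros, form a nonzero null vector of the resulting Kansa matrix. On every circle about the axis, each of $u$ and $\Delta u$ has a zero in every closed arc of angle $\pi/l$. So each point of $\partial\Omega$, respectively $\Omega$, is within $\pi/(2l)<h$ of the corresponding zero set. By maximality, both fill distances are at most $2h$.

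\vskip0.2cm
\noindent
{\em Step 2: asymptotics of the $g_j$.}
Put $\delta=1/\varepsilon$ and $\Lambda=l\delta$. Arguing by contradiction and passing to a subsequence, it suffices to prove that the inequality in (\ref{claim}) eventually holds along any sequence with $\Lambda\to\infty$ and $\delta\to\delta_*\in[0,1/\varepsilon_0]$. Along such a sequence $l\to\infty$.

For $y=(e^b\cos\theta',e^b\sin\theta',0)$ we have
$$
\phi(x-y)=(2\varepsilon^2e^{a+b})^s\,(\cosh\xi-\cos(\theta-\theta'))^s\;,
$$
where $\xi=\xi(a,z,b)>0$ is defined by $\cosh\xi=\cosh(a-b)+\frac12(\delta^2+|z|^2)e^{-a-b}$. The function $\Xi(\alpha,\zeta,\beta)=\xi(\delta\alpha,\delta\zeta,\delta\beta)/\delta$ therefore solves
$$
\frac{\cosh(\delta\Xi)-1}{\delta^2}=\frac{\cosh(\delta(\alpha-\beta))-1}{\delta^2}+\frac{1+\zeta\cdot\zeta}{2}\,e^{-\delta(\alpha+\beta)}\;.
$$
Both sides are entire in all the variables, including $\delta$. At $(\alpha,\zeta,\beta)=0$, the derivative of the left side with respect to $\Xi$ equals $(1+\delta^2/4)^{1/2}$ at the positive solution. Thus $\Xi$ is jointly holomorphic near $(\alpha,\zeta,\beta,\delta)=(0,0,0,\delta_*)$, with real part bounded below by a positive constant, and it is even in $\zeta$. Let $\kappa(\beta)=-\partial_\alpha\Xi(0,0,\beta)$ at $\delta=\delta_*$. Implicit differentiation gives
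\begin{equation}\label{kappa}
\kappa_0:=\kappa(0)=\frac{\delta_*}{\sqrt{4+\delta_*^2}}\in[0,1)\;,\qquad \kappa'(0)=(1+\delta_*^2/4)^{-3/2}\neq0\;.
\end{equation}

Expand $(\cosh\xi-\cos\theta)^s=A_0(\xi)+2\sum_{j\geq1}A_j(\xi)\cos j\theta$. Moving the contour of the Fourier integral onto the cut $\theta=i\tau$, $\tau\geq\xi$, gives for $j\geq1$ the classical formula
$$
A_j(\xi)=-\frac{\sin\pi s}{\pi}\int_\xi^\infty e^{-j\tau}(\cosh\tau-\cosh\xi)^s\,d\tau
=-\frac{\sin\pi s}{\pi}\,\frac{(\sinh\xi)^se^{-j\xi}}{j^{1+s}}\,I_j(\xi)\;,
$$
where, by the substitution $\tau=\xi+v/j$,
$$
I_j(\xi)=\int_0^\infty e^{-v}\Big(j\sinh\frac vj\Big)^s\Big(1+\coth\xi\,\tanh\frac v{2j}\Big)^s\,dv\;.
$$
For $\mbox{Re}\,\xi>0$ the last parenthesis has real part at least 1, so $I_j$ is holomorphic there. For $\xi=\delta\Xi$ and $j\geq l$ we have $|\coth\xi|/j=O(1/\Lambda)$. Since $v\leq j\sinh(v/j)\leq ve^v$, dominated convergence shows that $I_j(\delta\Xi)\to\int_0^\infty e^{-v}v^s\,dv>0$, uniformly in $j\geq l$ and in a fixed complex neighborhood of $(\alpha,\zeta,\beta)=0$.

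In the alternating sum defining $g_j$ only the frequencies $l,3l,5l,\dots$ survive. By the formula above, $A_{pl}/A_l=O(e^{-c'(p-1)\Lambda})$ for some $c'>0$. Therefore, after division by a nonzero constant independent of $\vartheta_0$,
\begin{equation}\label{gj}
g_j=\Theta(t,Z,t_j/\Lambda)\left[\cos(\vartheta-\vartheta_j)+O(e^{-c'\Lambda})\right]\;,
\end{equation}
where
$$
\Theta(t,Z,\beta)=e^{st/l}\,\frac{A_l(\delta\,\Xi(t/\Lambda,Z/\Lambda,\beta))}{A_l(\delta\,\Xi(0,0,\beta))}\;\longrightarrow\;e^{t\kappa(\beta)}\;.
$$
The limit comes from the factor $e^{-l\xi}=e^{-\Lambda\Xi}$, since the ratios of all the other factors tend to 1. All these functions are holomorphic, and the estimates are uniform for $(t,\vartheta,Z)$ in compact subsets of $\mathbb{C}^d$ and $\beta$ in a fixed complex disc about 0. They may thus be differentiated.

Let $\Theta_i(t,Z)$ be the coefficient of $\beta^i$ in the Taylor series of $\Theta$. By (\ref{kappa}), $\Theta_i\to e^{\kappa_0t}p_i(t)$, where $p_i$ is a polynomial of degree exactly $i$. From (\ref{gj}),
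\begin{equation}\label{expand}
g_j=\sum_{i=0}^2\Lambda^{-i}\,\Theta_i\,\left(t_j^i\cos\vartheta_j\,\cos\vartheta+t_j^i\sin\vartheta_j\,\sin\vartheta\right)+O(\Lambda^{-3})\;.
\end{equation}

\vskip0.2cm
\noindent
{\em Step 3: two polynomial determinants.}
On pairs $(p,q)$ of polynomials of degree at most 2, define
$$
v_j(p,q)=p(t_j)\cos\vartheta_j+q(t_j)\sin\vartheta_j\;,\qquad \mathcal{L}=(\partial_t+\kappa_0)^2-1\;.
$$
The operator $\mathcal{L}$ acts on each component, and is invertible because $0\leq\kappa_0<1$. Let $V$ be the matrix of $v_0,\dots,v_5$ in the monomial basis, and $W$ that of $v_0,v_1\mathcal{L},\dots,v_5\mathcal{L}$.

Suppose that $V$ is invertible. Apply $V^{-1}$ to the six functions (\ref{expand}) and multiply the results by the corresponding powers $\Lambda^i$. This produces the functions $\Theta_i\cos\vartheta+O(1/\Lambda)$ and $\Theta_i\sin\vartheta+O(1/\Lambda)$, $0\leq i\leq2$. By (\ref{local}), with the normalization (\ref{gj}), we obtain
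\begin{equation}\label{VW}
\Lambda^6\det M(\vartheta_0)\;\longrightarrow\;c_1\det V\,\det W\;,
\end{equation}
where $c_1\neq0$ does not depend on $\vartheta_0$.

If $v_1,\dots,v_5$ annihilate $(p,q)$, then the polynomial $t^2p+q$, of degree at most 4, has five zeros. So $q=-t^2p$ and $p$ is constant. The common kernel of these five functionals is thus spanned by $(1,-t^2)$. It follows that $\det V$ and $\det W$ are nonzero constant multiples of $v_0(1,-t^2)$ and $v_0\mathcal{L}^{-1}(1,-t^2)$, respectively. A direct computation gives
$$
\mathcal{L}^{-1}1=-\frac1{1-\kappa_0^2}\;,\qquad(\mathcal{L}^{-1}t^2)(0)=-\frac{\gamma}{1-\kappa_0^2}\;,\qquad \gamma=\frac{2(1+3\kappa_0^2)}{(1-\kappa_0^2)^2}\geq2\;.
$$
Consequently
$$
\det V=c_2\cos\vartheta_0\;,\qquad\det W=c_3(\cos\vartheta_0-\gamma\sin\vartheta_0)\;,
$$
with $c_2,c_3\neq0$ independent of $\vartheta_0$. At $\vartheta_0=0$ and $\vartheta_0=\pi/4$ the matrix $V$ is invertible, and the two limits in (\ref{VW}) have opposite signs. This proves (\ref{claim}).
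\hspace{0.2cm} $\square$

\section{Infinite expected error of random MQ and IMQ Kansa collocation}

We now fix the boundary points and the number of interior points. The singular configurations form a null set by \cite{CDDSV24}. We show that this set contains a piece of hypersurface, and that its neighborhood affects the computed function $u_N$, and not only the conditioning of the basis.

\begin{theorem}
Let $\Omega\subset\mathbb{R}^d$, $d\geq2$, be a bounded domain, and let $\phi$ be the MQ or the IMQ with any $\varepsilon>0$. Fix $m\geq1$ distinct points $Q_1,\dots,Q_m\in\partial\Omega$, suppose that $\Omega$ has an interior ball at $Q_1$, and let $n\geq2$.
\begin{itemize}
\item[(i)] There are distinct $P_1^*,\dots,P_n^*\in\Omega$ at which $\det K$, as a function of the interior points, vanishes with nonzero gradient.
\item[(ii)] Let $P_1,\dots,P_n$ be i.i.d. with a density that is bounded away from zero on compact subsets of $\Omega$. There are nonzero vectors $\lambda\in\mathbb{R}^n$ and $\lambda'\in\mathbb{R}^m$ with the following property. If $f\in C(\Omega)$ and
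\begin{equation}\label{generic}
\sum_{i=1}^n\lambda_if(P_i^*)+\sum_{i=1}^m\lambda_i'g(Q_i)\neq0\;,
\end{equation}
then for every $u\in L^1(\Omega)$ there is $c>0$ such that
$$
\mbox{\rm prob}\{\|u_N-u\|_{L^1(\Omega)}>t\}\geq c/t\qquad\mbox{for all large }t\;.
$$
In particular, $\|u_N-u\|_{L^1(\Omega)}$ has infinite expectation.
\end{itemize}
\end{theorem}

For each $f$, condition (\ref{generic}) excludes only an affine hyperplane of boundary values. The constant $c$ depends on the whole problem, including $n$, so the theorem does not rule out convergence in probability. The restriction $n\geq2$ cannot be dropped. Indeed, for $n=m=1$ we have $\det K=\Delta\phi(0)-(\phi\,\Delta\phi)(P_1-Q_1)$, which never vanishes, by (\ref{lap}) for MQ and by (\ref{fourier}) for IMQ. The proof of (i) borrows the complex singularity argument of \cite{CDDSV24}, applied here to a derivative of the determinant, and the limit at infinity used in \cite{SV24}.

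\vskip0.3cm
\noindent
{\bf Proof of Theorem 3.}
Regard $F_n(P_1,\dots,P_n)=\det K$ as a real analytic function on $(\mathbb{R}^d)^n$. By (a), $F_0=\det\Psi\neq0$. Moreover
$$
F_1(P)/F_0=\Delta\phi(0)-\sum_{i,j}\Delta\psi_i(P)\,(\Psi^{-1})_{ij}\,\psi_j(P)\;.
$$
As $|P|\to\infty$, this tends to $-d\varepsilon^2$ for IMQ. For MQ it tends to $\varepsilon^2(d-(d-1)\gamma)$, where $\gamma=\mathbf{1}^t\Psi^{-1}\mathbf{1}$. The entries of $\mathbf{b}=\Psi^{-1}\mathbf{1}-\gamma(1,0,\dots,0)^t$ sum to zero, so (a) gives $\gamma^2-\gamma=\mathbf{b}^t\Psi\mathbf{b}\leq0$, and hence $\gamma\leq1$. In both cases $F_1\not\equiv0$.

Let $\nu$ be the inner unit normal at $Q_1$ of the interior ball, and let $v\perp\nu$ be a unit vector. For $n\geq2$ define
$$
G_n(P_2,\dots,P_n)=\frac{d}{d\tau}\Big|_{\tau=0}F_n(Q_1+\tau v,P_2,\dots,P_n)\;.
$$
We claim that $F_{n-2}\not\equiv0$ implies $G_n\not\equiv0$. Since the latter implies $F_n\not\equiv0$, induction will give $G_n\not\equiv0$ for all $n\geq2$.

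When the center of $\phi_1$ is $Q_1$, the columns of $\phi_1$ and $\psi_1$ coincide, whatever the first test point is. Hence only the motion of the center contributes to $G_n$. In other words, $G_n$ is the determinant of (\ref{K}) with first test point $Q_1$ and with $\phi_1$ replaced by $-\partial_v\psi_1$.

Fix $P_3,\dots,P_n$ different from $Q_1$, with $F_{n-2}(P_3,\dots,P_n)\neq0$, and put $P_2=Q_1+zv$. Only the second row and the second column depend on $z$, and their common entry is constant. Continue analytically along $z=iy$, $0\leq y<1/\varepsilon$, and let $w=1-\varepsilon^2y^2\to0^+$. For every fixed real point $A\neq Q_1$, the continuation of $1+\varepsilon^2|P_2-A|^2$ has real part $w+\varepsilon^2|Q_1-A|^2$, so the corresponding entries stay bounded. By (\ref{lap}), the remaining entries behave as follows:
\begin{itemize}
\item in the second row, the first entry has exact order $w^{s-3}$, and the entry in the column of $\psi_1$ is $O(w^{s-2})$;
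\item in the second column, the first entry has exact order $w^{s-2}$, and the entry in the boundary row of $Q_1$ is $w^s$.
\end{itemize}
In the expansion of the determinant, the product of the entries $(2,1)$ and $(1,2)$ has exact order $w^{2s-5}$ and coefficient $-F_{n-2}(P_3,\dots,P_n)\neq0$. All the other terms are $o(w^{2s-5})$. This proves the claim.

By analyticity we can choose distinct $P_2^*,\dots,P_n^*\in\Omega$ at which $G_n\neq0$. The function $P\mapsto F_n(P,P_2^*,\dots,P_n^*)$ vanishes at $Q_1$, and its derivative in the direction $v$ does not. By the implicit function theorem it vanishes along a curve $Q_1+\tau\nu+O(\tau)v$. For small $\tau>0$ this curve lies in the interior ball and avoids the other points, and the derivative is still nonzero on it. Taking $P_1^*$ on this part of the curve proves (i).

To prove (ii), write $\mathbf{P}=(P_1,\dots,P_n)$ and $\mathbf{P}^*=(P_1^*,\dots,P_n^*)$. By (i) and Jacobi's formula, $\mbox{adj}\,K(\mathbf{P}^*)\neq0$. Hence $\mbox{adj}\,K(\mathbf{P}^*)=\mathbf{a}\,(\lambda^t,\lambda'^{\,t})$, where $\mathbf{a}$ and $(\lambda,\lambda')$ are nonzero right and left null vectors. If $\lambda'=0$ then $\lambda^t\Delta\Phi=0$, and if $\lambda=0$ then $\lambda'^{\,t}\Psi=0$. By (b) and (a), neither case is possible.

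Let $u^*$ be the trial function with centers $P_i^*,Q_i$ and coefficient vector $\mathbf{a}$. By (a) it is nonzero at some center, so $\|u^*\|_{L^1(\Omega)}>0$. The solution $u_N$ is defined whenever $F_n(\mathbf{P})\neq0$, which holds almost surely. By Cramer's rule, as $\mathbf{P}\to\mathbf{P}^*$ the function $F_n(\mathbf{P})\,u_N$ converges uniformly on $\overline\Omega$ to $u^*$ multiplied by the left side of (\ref{generic}). Thus, for some $c_1>0$,
$$
\|u_N\|_{L^1(\Omega)}\geq c_1/|F_n(\mathbf{P})|
$$
at all nonsingular $\mathbf{P}$ in a compact neighborhood $\mathcal{U}\subset\Omega^n$ of $\mathbf{P}^*$. Since $\nabla F_n(\mathbf{P}^*)\neq0$, we can use $F_n$ as a local coordinate. It follows that, for some $c_2>0$ and all large $t$, the set
$$
\{\mathbf{P}\in\mathcal{U}:\;0<|F_n(\mathbf{P})|<c_1/(2t)\}
$$
has measure at least $c_2/t$. On this set $\|u_N-u\|_{L^1(\Omega)}>t$ as soon as $t\geq\|u\|_{L^1(\Omega)}$. The joint density is bounded away from zero on $\mathcal{U}$, which gives the tail bound. Integration in $t$ shows that the expectation is infinite.
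\hspace{0.2cm} $\square$

\end{document}
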